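\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Large deviations for the spectral radius of sparse non-Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study both tails of the spectral radius $\rho$ of a directed Erd\H{o}s--R\'enyi network with i.i.d.\ weights $W$, in the regime $p=\frac dn$ with $d$ fixed. For positive weights with an arbitrary law, we prove that $\PP(\rho\le r)=e^{-nI(r)+o(n)}$ for every $r>0$. The rate $I(r)$ is the infimum of the relative entropy between a probability measure and its image under a smoothing transform. For $d>1$ and symmetric weights with finite variance and a H\"older continuous distribution function, we prove that this probability is $e^{-\Theta(n)}$ for $r<\inf_{0<\theta\le2}(d\,\EE|W|^\theta)^{1/\theta}$ and $e^{-o(n)}$ otherwise. In that case the constant in the exponent is bounded but not identified. When $W$ and $|W|$ both have Weibull tails of shape $\alpha$, we also find the upper tail rate at the scale $(\log n)^{1/\alpha}$. It is a pure power for $\alpha\le2$ and has infinitely many transitions for $\alpha>2$.
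\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}

The extreme eigenvalues of sparse Hermitian matrices are produced by small pieces of the underlying graph, such as stars and cliques, and this has led to a precise large deviation theory \cite{bbg,gn,ghn}. H.~Han \cite{han1} carried the theory over to the largest singular value of sparse non-Hermitian matrices. He pointed out that the eigenvalues of these matrices are much less understood, and that even the order of the spectral radius was unknown in the presence of weights.

The spectral radius behaves differently from the norm. A star or a heavy edge creates no nonzero eigenvalue unless it lies on a cycle. Moreover, a long directed cycle and a long directed path look the same locally, although their spectral radii are $1$ and $0$. This paper studies the large deviations of the spectral radius itself. The upper tail turns out to be governed by small subgraphs. The lower tail, which is our main subject, requires a macroscopic change of the network and has speed $n$.

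Fix $d>0$. Let $X$ be an $n\times n$ matrix with i.i.d.\ $\mathrm{Bernoulli}(d/n)$ entries, viewed as a digraph on $[n]$ in which loops are allowed. Let $Y$ be an independent matrix whose entries are i.i.d.\ copies of a real random variable $W$ with $\PP(W=0)=0$. The law of $W$ does not depend on $n$. We consider the entrywise product $Z=X\odot Y$ and its spectral radius $\rho(Z)=\max_i|\lambda_i(Z)|$.

\subsubsection{Upper tail}

The \emph{excess} of a digraph is its number of edges minus its number of vertices. For $\alpha>0$ and an integer $m\ge0$, let $\kappa_m$ be the supremum of $\rho(Q)$ over all nonnegative square matrices $Q$, of any size, such that $\sum_{i,j}Q_{ij}^\alpha=1$ and the digraph of $Q$ is strongly connected with excess at most $m$. Define
\[
J_\alpha(x):=\min_{m\ge0}\Big\{m+\Big(\frac{x}{\kappa_m}\Big)^{\alpha}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $d,\alpha>0$. Suppose that $\log\PP(W\ge t)$ and $\log\PP(|W|\ge t)$ are both asymptotic to $-t^\alpha$ as $t\to\infty$. Then for any $x>0$,
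\[
\lim_{n\to\infty}-\frac{\log\PP\big(\rho(Z)\ge x(\log n)^{1/\alpha}\big)}{\log n}=J_\alpha(x).
\]
If $\alpha\le2$, then $J_\alpha(x)=x^\alpha$. If $\alpha>2$, then $J_\alpha$ is a concave piecewise linear function of $x^\alpha$ with infinitely many pieces.
\end{theorem}

For the largest eigenvalue of a sparse Hermitian matrix, a variational problem over subgraphs appears for heavy tails \cite{gn,ghn}. For the largest singular value of $Z$ it does not appear at all \cite{han1}. Here it appears exactly for light tails.

\subsubsection{Lower tail for positive weights}

Suppose that $W>0$. For $r>0$ and a probability measure $\mu$ on $[1,\infty)$, let $T_r\mu$ be the law of
\[
\xi+\frac1r\sum_{k=1}^{N}W_kV_k .
\]
Here $N$ is Poisson with mean $d$, the $W_k$ are copies of $W$, the $V_k$ have law $\mu$, the variable $\xi-1$ is standard exponential, and all of these are independent. The map $T_r$ is a smoothing transform \cite{dl} with a source term. Writing $H(\cdot\,|\,\cdot)$ for relative entropy, define
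\begin{equation}\label{eq:rate}
I_W(r):=\inf\big\{H(\mu\,|\,T_r\mu):\ \mu\text{ has compact support in }[1,\infty)\big\}.
\end{equation}

\begin{theorem}\label{thm:positive}
Let $d>0$ and let $W$ have any law on $(0,\infty)$. Then for any $r>0$,
\[
\lim_{n\to\infty}-\frac1n\log\PP(\rho(Z)\le r)=I_W(r).
\]
The function $I_W$ is continuous, nonincreasing and at most $d$. If $d>1$ and $\EE W<\infty$, then $I_W(r)>0$ if and only if
\[
r<R_W:=\inf_{0<\theta\le1}\big(d\,\EE W^\theta\big)^{1/\theta}.
\]
\end{theorem}

\begin{remark}
The case $W\equiv1$ gives the lower tail of the largest eigenvalue of the Erd\H{o}s--R\'enyi digraph, and $R_W=d$ for $d>1$. In this case $\rho(X)<1$ means that $X$ is acyclic. The asymptotic enumeration of acyclic digraphs \cite{dprrw} therefore gives $I_W(r)=\frac12(d-\frac1d)-\log d$ for $r\le1<d$. Theorem~\ref{thm:positive} extends this rate to all radii and all positive weights.
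\end{remark}

\subsubsection{Lower tail for symmetric weights}

With signed weights, $\rho$ is no longer monotone in the entries. We reduce this case to the previous one, applied to the squared weights. Let
\[
R_*:=\sqrt{R_{W^2}}=\inf_{0<\theta\le2}\big(d\,\EE|W|^\theta\big)^{1/\theta}.
\]

\begin{theorem}\label{thm:symmetric}
Let $d>1$. Suppose that $W$ is symmetric, that $\EE W^2<\infty$, and that for some $C,\tau>0$,
\begin{equation}\label{eq:holder}
\sup_{y\in\mathbb R}\PP(|W-y|\le t)\le Ct^\tau\qquad\text{for all }t>0.
\end{equation}
\begin{enumerate}
\item For any $r>0$,
\[
\limsup_{n\to\infty}-\frac1n\log\PP(\rho(Z)\le r)\le I_{W^2}(r^2).
\]
\item For any $0<r<R_*$ there is $c>0$ such that, for large $n$,
\[
\PP\big(\#\{i:|\lambda_i(Z)|>r\}\le cn\big)\le e^{-cn}.
\]
\end{enumerate}
In particular, $\PP(\rho(Z)\le r)$ is $e^{-\Theta(n)}$ for $0<r<R_*$ and $e^{-o(n)}$ for $r\ge R_*$.
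\end{theorem}

\begin{remark}
If $\EE W^2=1$, then $R_*=\sqrt d$ exactly when $\EE[W^2\log W^2]\le\log d$, and $R_*<\sqrt d$ otherwise. The quantities $\log R_W$ and $\log R_*$ are the free energies of directed polymers on trees with positive weights \cite{ds} and with random phases \cite{des}. We expect that equality holds in Theorem~\ref{thm:symmetric}(1), but we do not prove it. Part (2) does not cover discrete weights.
\end{remark}

\subsection{Related results}

\subsubsection{Hermitian matrices}

In the constant average degree regime, large deviations of the largest eigenvalue were obtained in \cite{bbg} without weights, in \cite{gn} for Gaussian weights and in \cite{ghn} for Weibull weights. The lower tail results there, like those of \cite{han1}, concern the leading order of $\log\log(1/\PP)$. Bordenave and Caputo \cite{bc} proved a large deviation principle at speed $n$ for the local neighborhoods of sparse graphs. It yields large deviations for observables that are continuous in the local topology, which the spectral radius of a digraph is not.

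\subsubsection{Non-Hermitian matrices}

An upper tail bound for the spectral radius of sparse matrices with bounded entries was given in \cite{bbk}. The reversed characteristic polynomial was used to bound eigenvalues in \cite{bcg} for dense matrices and in \cite{coste} for sparse digraphs, and we use it in Section~\ref{sec:symlower}. For $d<1$, H.~Han \cite{han2} showed that $\rho(Z)$ is either zero or of order one. Large deviations for the spectral radius of dense sub-Gaussian matrices were studied by Y.~Han \cite{yh}.

For unweighted digraphs, Sah, Sahasrabudhe and Sawhney \cite{sss} proved that the empirical spectral measure converges. Building on this, Coste and Zhu \cite{cz} showed for $d>1$ that a positive proportion of the eigenvalues lie outside any centered disc of radius less than $\sqrt d$, with probability tending to one. They left the weighted case open. The cavity method suggests the radius $\sqrt{d\,\EE W^2}$ there \cite{mnr}. Theorem~\ref{thm:symmetric}(2) is a weighted statement of this type with exponentially small failure probability, and its proof does not use a limiting spectral measure.

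The mean square of a randomly signed determinant is a permanent \cite{gg}. Y.~Han and Song \cite{hs} combined this identity with a fourth moment bound and concentration of the log-determinant, for variance profiles whose largest entry tends to zero. Section~\ref{sec:symupper} follows their scheme. Our entries are not small, and we replace the fourth moment bound by a deterministic inequality, Proposition~\ref{prop:sign}. Its ingredients are the Bethe lower bound of Gurvits \cite{gur} and the determinant formula of Watanabe and Fukumizu \cite{wf}. Watanabe and Chertkov \cite{wc} connected that formula with permanents, and Dong and Jain \cite{dj} compared the permanent with its Bethe approximation on graphs of large girth.

\subsection{Notations}

Inequalities between vectors or matrices are entrywise. We write $\one$ for the all-ones vector and $\|A\|_\infty$ for the largest absolute row sum of $A$. For $U\subset[n]$, the matrix $A^U$ is obtained by setting the rows in $U$ to zero, and we call this \emph{deleting} these rows. The weight of a walk is the product of its entries. If $A\ge0$, then $(A^k)_{ii}\le\rho(A)^k$, and $Av\le sv$ for a positive vector $v$ implies $\rho(A)\le s$.

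Unless they are called directed, cycles, forests and connectedness refer to the multigraph obtained by ignoring directions. Thus a loop and a pair of opposite edges are cycles of length $1$ and $2$. Constants never depend on $n$, and $n$ is always assumed large.

\subsection{Organization}

Section~\ref{sec:overview} outlines the arguments. Section~\ref{sec:properties} contains the structural and spectral properties of digraphs needed for the lower tail. Theorems~\ref{thm:upper}, \ref{thm:positive} and \ref{thm:symmetric} are proved in Sections~\ref{sec:upper}, \ref{sec:positive} and \ref{sec:symmetric}, respectively. Section~\ref{sec:appendix} is an appendix on permanents and determinants.

\section{Overview of proof}\label{sec:overview}

\subsection{Upper tail}

We bound $\rho(Z)$ by the weight of walks of length about $(\log\log n)^2$. Loop erasure shows that these walks are heavy only if a small strongly connected subgraph has a large spectral radius. Such a subgraph costs $n^{-m}$ if its excess is $m$, and its weights cost a further $n^{-(x/\kappa_m)^\alpha}$.

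\subsection{Positive weights}

For $A=Z/r\ge0$, we have $\rho(A)<1$ if and only if the equation $v=\xi+Av$ has a positive solution, where $\xi$ is a vector of i.i.d.\ sources. We integrate over this solution, as in the Kac--Rice formula. For fixed $v$ the rows of $A$ are independent, and the $i$th equation contributes the density of $T_r\mu$ at $v_i$, where $\mu$ is the empirical measure of $v$. The Jacobian $\det(I-A)$ is subexponential, and Sanov's theorem produces \eqref{eq:rate}.

This computation requires $v$ to be bounded, whereas its entries may range over order $n$ scales. Proposition~\ref{prop:regular} removes the difficulty: after a small proportion of the rows is deleted, the resolvent is bounded by a constant.

\subsection{Symmetric weights}

For $r<R_*$, Theorem~\ref{thm:positive} shows that $A=Z\odot Z/r^2$ keeps a spectral radius larger than $1$ after any small set of rows is deleted, except with exponentially small probability. This makes $\per(I+A)$ exponentially large. For $|z|=r$, that permanent is the mean of $|\det(I-Z/z)|^2$ over the signs. Once short cycles are removed, no choice of signs exceeds the mean by an exponential factor. Hence the mean is reached with subexponential probability, and concentration makes it typical. Jensen's formula then yields eigenvalues outside the disc of radius $r$.

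\section{Properties of digraphs}\label{sec:properties}

\subsection{Structure of Erd\H{o}s--R\'enyi digraphs}

For $0<\eps<\frac12$, let
\[
h(\eps):=-\eps\log\eps-(1-\eps)\log(1-\eps)+2d\eps ,
\]
so that $h(\eps)\to0$ as $\eps\to0$. This function bounds the cost of deleting rows.

\begin{lemma}\label{lem:delete}
For any measurable set $\mathcal A$ of matrices,
\[
\PP\big(Z^U\in\mathcal A\text{ for some }|U|\le\eps n\big)\le e^{h(\eps)n}\,\PP(Z\in\mathcal A).
\]
\end{lemma}

\begin{proof}
The rows are independent, and each vanishes with probability $(1-d/n)^n\ge e^{-2d}$. Hence $\PP(Z\in\mathcal A)\ge e^{-2d|U|}\PP(Z^U\in\mathcal A)$ for each $U$. Sum over $U$, using the entropy bound for binomial coefficients.
\end{proof}

\begin{lemma}\label{lem:structure}
For any $\eps,M>0$ there are $\delta\in(0,1)$ and $\Delta\ge1$ such that each of the following holds with probability at least $1-e^{-Mn}$. In (1), $g$ is any fixed integer.
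\begin{enumerate}
\item Some set of at most $\eps n$ edges meets every cycle of $X$ of length at most $g$.
\item For every family of at most $5/\delta$ disjoint vertex sets, each of size at most $\delta n$, one can remove at most $\eps n$ edges so that every set induces a forest.
\item At most $\eps n$ rows of $Z$ have more than $\Delta$ nonzero entries, or have a nonzero entry with absolute value outside $[1/\Delta,\Delta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The expected number of cycles of length at most $g$ is bounded by $C_g=\sum_{k\le g}(2d)^k$. The probability that $m$ of them are present and edge-disjoint is at most $C_g^m/m!$. For $m=\lceil\eps n/g\rceil$ this is superexponentially small. Otherwise, take the edges of a maximal edge-disjoint family.

(2) Let $e(U)$ be the number of edges inside $U$. There are at most $2^n(5/\delta)^u$ families $(U_a)$ of the stated kind with $\sum_a|U_a|=u$. For each of them, $\sum_ae(U_a)$ is binomial with mean at most $d\delta u$. If $ed\delta\le1$, it exceeds $u+\eps n/3$ with probability at most $(ed\delta)^{u+\eps n/3}$. Thus
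\begin{equation}\label{eq:sparse}
\sum_a\big(e(U_a)-|U_a|\big)\le\frac{\eps n}3\qquad\text{for all such families},
\end{equation}
except with probability $(n+1)2^n(1+5ed)^n(ed\delta)^{\eps n/3}$. This is at most $\frac12e^{-Mn}$ for small $\delta$.

By (1), we may remove $\eps n/3$ edges and destroy all cycles of length at most $\lceil3/\eps\rceil$. In what remains, let $U_a'$ be the union of those components of the graph on $U_a$ that contain a cycle. In total there are at most $\eps n/3$ such components, since each has more than $3/\eps$ vertices. By \eqref{eq:sparse} for the family $(U_a')$, removing another $2\eps n/3$ edges turns all of them into trees.

(3) The rows are independent, and each is exceptional with probability at most some $p(\Delta)$ that tends to $0$ as $\Delta\to\infty$. The failure probability is at most $2^np(\Delta)^{\eps n}$.
\end{proof}

\subsection{Spectral properties of digraphs}

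The next proposition turns a bound on the spectral radius into a bound on the resolvent.

\begin{proposition}\label{prop:regular}
Let $W>0$ and $A=Z/r$, and fix $M>0$ and $0<\eps<\frac1{14}$. There is a constant $K$ such that the following holds with probability at least $1-3e^{-Mn}$. If $\rho(A)<1+\eps$, then some $U$ with $|U|\le7\eps n$ satisfies
\[
\rho(A^U)<1\qquad\text{and}\qquad(I-A^U)^{-1}\one\le K\one .
\]
\end{proposition}

\begin{proof}
Take $\delta$ and $\Delta$ from Lemma~\ref{lem:structure}, applied to $A$. Put $L=\eps^{-1}\log(2\Delta)$, and choose an integer $k\ge1/\eps$ with $e^L(1-\eps^2)^k\le\eps/2$. We work on the event that the three conclusions of that lemma hold with $g=k$.

Suppose that $\rho(A)<1+\eps$. The vector $v=(I-A/(1+\eps))^{-1}\one$ is positive and satisfies $Av\le(1+\eps)v$. This inequality persists when rows are deleted.

\emph{Step 1: triangular form.} Delete the at most $\eps n$ exceptional rows of Lemma~\ref{lem:structure}(3). Now $\|A\|_\infty\le\Delta^2$, and $v_j\le2\Delta v_i$ along every edge $i\to j$. For $s\in[0,L)$, define the \emph{level} of $i$ as the integer part of $(s+\log v_i)/L$. An edge can lead from $i$ to a higher level only if the fractional part of this number is at least $1-\eps$. By averaging, there is an $s$ for which this occurs for at most $\eps n$ vertices. Delete their rows, so that no edge leads to a higher level.

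Call a level \emph{large} if it has more than $\delta n/2$ vertices. We group the levels into blocks in increasing order. Each large level is a block by itself. Consecutive other levels are merged into a \emph{small} block, which is closed as soon as its size exceeds $\delta n/2$ or a large level is reached. Small blocks have at most $\delta n$ vertices, and there are at most $4/\delta+1\le5/\delta$ blocks altogether. The matrix is block triangular.

\emph{Step 2: small blocks.} By Lemma~\ref{lem:structure}(2), deleting $\eps n$ rows makes every small block a forest. Give the vertices of these forests integer heights that increase by one along each edge. Some residue class modulo $k$ contains the heights of at most $n/k\le\eps n$ vertices, and we delete their rows. Every small diagonal block $D$ now satisfies $D^k=0$.

\emph{Step 3: large blocks.} By Lemma~\ref{lem:structure}(1), deleting $\eps n$ rows makes every directed walk of length $k$ self-avoiding. Let $D$ be a large diagonal block. On it, $v$ varies by a factor of at most $e^L$, so $D^k\one\le e^L(1+\eps)^k\one$. Now delete each row independently with probability $\eps$, and let $D'$ be the resulting block. Averaging over this choice,
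\[
\EE\,(D'^k\one)_i=(1-\eps)^k(D^k\one)_i\le\eps/2 .
\]
Hence for some outcome, the number of rows just deleted plus the number of vertices of large blocks with $(D'^k\one)_i>\frac12$ is at most $2\eps n$. Fix such an outcome and delete the latter rows as well.

At most $7\eps n$ rows have been deleted, and every diagonal block now satisfies $\|D^k\|_\infty\le\frac12$. Therefore $\rho(A^U)<1$ and $\|(I-D)^{-1}\|_\infty\le2k\Delta^{2k}$. Since there are at most $5/\delta$ blocks and $\|A^U\|_\infty\le\Delta^2$, back substitution bounds $\|(I-A^U)^{-1}\|_\infty$ by a constant.
\end{proof}

The remaining two results are deterministic. For matrices $a\ge0$ and $0\le P\le1$, with $P$ supported on the support of $a$, write
\[
\mathcal B(a,P):=\sum_{i,j}\Big(P_{ij}\log\frac{a_{ij}}{P_{ij}}+(1-P_{ij})\log(1-P_{ij})\Big).
\]
Gurvits' inequality (Lemma~\ref{lem:gurvits}) states that $\log\per a\ge\mathcal B(a,P)$ when $P$ is doubly stochastic.

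\begin{lemma}\label{lem:growth}
Let $A\ge0$ have zero diagonal, and suppose that $\rho(A^U)\ge\sigma>1$ whenever $|U|\le\delta n$. Then $\log\per(I+A)\ge\delta\eta^2n$, where $\eta=\frac12\min(1,\log\sigma)$.
\end{lemma}

\begin{proof}
A \emph{circulation} is a matrix $\beta\ge0$, supported on the support of $A$, whose $i$th row and $i$th column have the same sum $\beta_i$ for every $i$. Put
\[
|\beta|=\sum_i\beta_i,\qquad\mathcal F(\beta)=\sum_{i,j}\beta_{ij}\log\frac{A_{ij}\beta_i}{\beta_{ij}} .
\]
The function $\mathcal F$ is continuous and homogeneous of degree one, and it is superadditive by the log-sum inequality. Among the circulations with $\max_i\beta_i\le\eta$ and $\mathcal F(\beta)\ge|\beta|\log\sigma$, choose one that maximizes $|\beta|$. Let $U=\{i:\beta_i=\eta\}$.

Suppose that $|U|\le\delta n$. Then $A$ has an irreducible principal submatrix, indexed by vertices outside $U$, with spectral radius $\rho\ge\sigma$. Let $\ell$ and $x$ be its left and right Perron vectors. The circulation $\pi_{ij}=\ell_iA_{ij}x_j$ has $\pi_i=\rho\ell_ix_i$, so
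\[
\mathcal F(\pi)=\sum_{i,j}\pi_{ij}\log\frac{\rho x_i}{x_j}=|\pi|\log\rho .
\]
Adding a small multiple of $\pi$ to $\beta$ contradicts maximality. Hence $|\beta|\ge\eta\delta n$.

The matrix $P=\beta+\diag(1-\beta_i)$ is doubly stochastic. Since $t-t^2\le-(1-t)\log(1-t)\le t$ on $[0,1]$,
\begin{align*}
\mathcal B(I+A,P)&=\mathcal F(\beta)-\sum_i(1-\beta_i)\log(1-\beta_i)+\sum_{i\ne j}(1-\beta_{ij})\log(1-\beta_{ij})\\
&\ge\mathcal F(\beta)-\sum_i\beta_i^2\ge|\beta|(\log\sigma-\eta)\ge\delta\eta^2n .\qedhere
\end{align*}
\end{proof}

The \emph{bipartite graph} of a matrix has a vertex for each row, a vertex for each column, and an edge for each nonzero entry.

\begin{proposition}\label{prop:sign}
For any $\gamma>0$ there is an integer $g$ with the following property. Let $M$ be a complex square matrix with $E$ nonzero entries, whose bipartite graph has no cycle of length at most $g$. Then
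\[
|\det M|^2\le e^{\gamma E}\per\big(|M_{ij}|^2\big).
\]
\end{proposition}

\begin{proof}
We may assume that $\det M\ne0$. Let
\[
S=\begin{pmatrix}0&M\\-M^*&0\end{pmatrix},
\]
indexed by the vertices of the bipartite graph, and put $a_{xy}=|S_{xy}|^2$. For $0<\eta\le1$ we have $\det(\eta I-S)=\det(\eta^2I+MM^*)\ge|\det M|^2$.

\emph{Step 1: a factorization.} By Brouwer's theorem, there are numbers $m_{xy}\in(0,1/\eta]$, indexed by oriented edges, such that
\[
\frac1{m_{xy}}=\eta+\sum_{z\sim x,\,z\ne y}a_{xz}m_{zx}.
\]
Define $m_x$, $s_x$ and $\beta_{xy}=\beta_{yx}\in(0,1)$ by
\[
\frac1{m_x}=\eta+\sum_{z\sim x}a_{xz}m_{zx},\qquad s_x=\eta m_x,\qquad\beta_{xy}=\frac{a_{xy}m_{xy}m_{yx}}{1+a_{xy}m_{xy}m_{yx}} .
\]
Then $m_x=(1-\beta_{xy})m_{xy}$ and $\beta_{xy}=a_{xy}m_xm_{yx}$. Consequently,
\begin{equation}\label{eq:bp}
s_x+\sum_{y\sim x}\beta_{xy}=1,\qquad a_{xy}m_xm_y=\beta_{xy}(1-\beta_{xy}).
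\end{equation}
Let $B$ be the non-backtracking matrix of Lemma~\ref{lem:ihara} with weights $u_{xy}=S_{xy}\sqrt{m_xm_y}/(1-\beta_{xy})$. By \eqref{eq:bp}, $|u_{xy}|^2=-u_{xy}u_{yx}=\beta_{xy}/(1-\beta_{xy})$. The matrix $I+D-C$ of that lemma therefore equals $\diag(\sqrt{m_x})(\eta I-S)\diag(\sqrt{m_x})$. Hence
\[
\det(\eta I-S)=\det(I-B)\prod_{\{x,y\}}(1-\beta_{xy})\prod_xm_x^{-1}.
\]
By \eqref{eq:bp} again, $\sum_x\log m_x=\sum_{\{x,y\}}\beta_{xy}\log(m_xm_y)+\sum_xs_x\log m_x$. Viewing $a$ and $\beta$ as matrices of the same size as $M$, we obtain
\begin{equation}\label{eq:factor}
\log|\det M|^2\le\log|\det(I-B)|+\mathcal B(a,\beta)+\sum_xs_x\log\frac{\eta}{s_x}.
\end{equation}

\emph{Step 2: the non-backtracking determinant.} Take $g=2k$. Conjugating $B$ by the diagonal matrix with entries $\sqrt{1-\beta_e}$ gives a matrix $\widetilde B$ with $|\widetilde B_{ef}|^2=\beta_f/(1-\beta_e)$ whenever $f$ can follow $e$. By \eqref{eq:bp}, these squared entries have row sums at most $1$. Since there is no cycle of length at most $2k$, each entry of $\widetilde B^k$ comes from at most one walk, and $\tr B^j=0$ for $1\le j\le2k$. Thus $\|\widetilde B^k\|_{\mathrm{HS}}^2\le2E$. By Schur's inequality, the $2E$ eigenvalues $\lambda$ of $B$ satisfy
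\begin{equation}\label{eq:moments}
\sum_\lambda|\lambda|^{2k}\le2E,\qquad\sum_\lambda\lambda^j=0\quad(1\le j\le2k).
\end{equation}
Fix $t>1$ with $8\log t\le\gamma$. Let $p$ be a Taylor polynomial of $\log(1-\lambda/t^2)$ at $0$, of degree $q\ge1$, whose error on the disc $|\lambda|\le t$ is at most $\log t$. On this disc, $|1-\lambda|\le t|1-\lambda/t^2|$. Outside it, $\log|1-\lambda|-\operatorname{Re}p(\lambda)\le C_t|\lambda|^q$ for a constant $C_t$. If $2k\ge q$, it follows that
\[
\log|1-\lambda|\le\operatorname{Re}p(\lambda)+2\log t+C_t\,t^{q-2k}|\lambda|^{2k}\qquad\text{for all }\lambda\in\mathbb C .
\]
Since $p(0)=0$, summing and using \eqref{eq:moments} gives $\log|\det(I-B)|\le\gamma E$, provided that $k$ is large in terms of $\gamma$ only.

\emph{Step 3: the limit $\eta\to0$.} The function $\mathcal B(a,\cdot)$ is bounded and continuous, and the left side of \eqref{eq:factor} is finite. So $\log(1/\eta)\sum_xs_x$ stays bounded, and all $s_x$ tend to $0$. Along a subsequence, $\beta$ converges to a doubly stochastic matrix $P$. The last sum in \eqref{eq:factor} is at most $\sum_xs_x\log(1/s_x)$, which tends to $0$. Therefore $\log|\det M|^2\le\gamma E+\mathcal B(a,P)$, and Lemma~\ref{lem:gurvits} finishes the proof.
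\end{proof}

\section{Upper tail estimate}\label{sec:upper}

Here we prove Theorem~\ref{thm:upper}. Write $t=x(\log n)^{1/\alpha}$.

A loop shows that $\kappa_m\ge1$. In a strongly connected digraph of excess at most $m$, all outdegrees are at most $m+1$, so $\kappa_m\le m+1$. Thus $J_\alpha$ is continuous, and it is concave and piecewise linear in $x^\alpha$ with positive slopes. If $\alpha\le2$, then $\rho(Q)\le\|Q\|_{\mathrm{HS}}\le1$ for every admissible $Q$, which gives $J_\alpha(x)=x^\alpha$. If $\alpha>2$, the constant $k\times k$ matrix gives $\kappa_{k^2-k}\ge k^{1-2/\alpha}$. Then $J_\alpha(x)/x^\alpha\to0$ as $x\to\infty$, so there are infinitely many pieces.

\subsection{Lower bound for the upper tail}

Fix an admissible matrix $Q$ of size $v$ and excess $m$. Identify each $v$-element set $U\subset[n]$ with $[v]$ in increasing order. Let $\mathcal E_U$ be the event that the edges leaving vertices of $U$ are exactly those of $Q$, and that their weights are at least $tQ_{ij}/\rho(Q)$. On this event $Z$ is block triangular, and the block indexed by $U$ has spectral radius at least $t$. Moreover,
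\[
\Sigma:=\sum_U\PP(\mathcal E_U)=n^{-m-(x/\rho(Q))^\alpha+o(1)}\to0 .
\]
The events for disjoint sets are independent. The events for distinct intersecting sets are incompatible, since on $\mathcal E_U$ the set of vertices reachable from any vertex of $U$ is $U$. Hence $\PP(\rho(Z)\ge t)\ge\Sigma-\Sigma^2/2$, and it remains to optimize over $Q$.

\subsection{Upper bound for the upper tail}

Let $A=(|Z_{ij}|)$, so that $\rho(Z)\le\rho(A)$. Fix $0<\eps<1$ and an integer $M>J_\alpha(x)$, and put $k=\lceil(\log\log n)^2\rceil$. We use two estimates.

First, fix $C>0$, $m\ge-1$ and $u\ge0$. The probability that $X$ has a connected subgraph with at most $Ck$ edges, excess $m$ and $\sum_e|Y_e|^\alpha\ge u\log n$ is at most
\begin{equation}\label{eq:subgraph}
n^{-m-u+o(1)} .
\end{equation}
Indeed, there are $e^{O(k\log k)}=n^{o(1)}$ possible shapes, each with at most $n^{-m+o(1)}$ copies in expectation. For any $0<\eta<1$ we have $\EE e^{(1-\eta)|W|^\alpha}<\infty$, so the weights of a given copy satisfy the condition with probability at most $n^{-(1-\eta)u+o(1)}$.

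Second, the number of vertices at directed distance $j$ from a given vertex is dominated by the $j$th generation $N_j$ of a branching process with $\mathrm{Binom}(n,d/n)$ offspring. Let $D=\max(2d,1)$. Since $e^s-1\le2s$ on $[0,1]$, induction gives $\EE\exp(N_j/D^j)\le e$. So, except with probability $n^{-\omega(1)}$, every ball of radius $j\le k$ has at most $(2D)^j(\log n)^2$ vertices.

Let $G_i$ be the subgraph induced by the vertices at directed distance at most $k$ from $i$. It consists of a breadth-first tree, directed away from $i$, and some extra edges. Any $M+1$ extra edges, together with the tree paths to their endpoints, form a connected subgraph of excess $M$ with $O(k)$ edges. By \eqref{eq:subgraph}, the following hold except with probability $n^{-M+o(1)}$:
\begin{enumerate}
\item Every $G_i$ has at most $M$ extra edges.
\item Every self-avoiding directed path with at most $(M+1)(k+1)$ edges has $\sum_e|Y_e|^\alpha\le(M+1)\log n$.
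\end{enumerate}
We work on the event that (1), (2) and the bound on balls hold. Let $A_i$ be the restriction of $A$ to $G_i$.

\emph{Case 1: $\rho(A_i)\ge(1-\eps)t$ for some $i$.} Then some strong component of $G_i$ has spectral radius at least $(1-\eps)t$. Its excess $m$ is less than $M$. Each of its edges is an extra edge or lies on the tree path to the tail of an extra edge, so it has $O(k)$ edges. By the definition of $\kappa_m$, its weights satisfy $\sum_e|Y_e|^\alpha\ge((1-\eps)x/\kappa_m)^\alpha\log n$. By \eqref{eq:subgraph}, this case has probability at most $n^{-J_\alpha((1-\eps)x)+o(1)}$.

\emph{Case 2: $\rho(A_i)<(1-\eps)t$ for all $i$.} A self-avoiding directed path from $i$ in $G_i$ has at most $(M+1)(k+1)$ edges, and it is determined by its endpoint and its ordered list of extra edges. So there are at most $C(2D)^j(\log n)^2$ such paths of length $j$. By (2) and the inequality of arithmetic and geometric means, each has weight at most $(Ct)^jj^{-j/\alpha}$.

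Put $s=(1-\eps/2)t$. In the matrix $A_i/s$, the closed walks at any vertex have total weight at most $\sum_{j\ge0}(\rho(A_i)/s)^j\le2/\eps$. Every walk arises from its loop erasure by inserting a closed walk at each vertex. Since walks of length $k$ from $i$ stay in $G_i$,
\[
s^{-k}(A^k\one)_i\le C(\log n)^2\sum_{j\ge0}(2D)^j\Big(\frac2\eps\Big)^{j+1}\Big(\frac{Ct}{s}\Big)^jj^{-j/\alpha}\le C'(\log n)^2 .
\]
Thus $\rho(A)\le s\,(C'(\log n)^2)^{1/k}<t$ in this case.

We conclude that $\PP(\rho(Z)\ge t)\le n^{-J_\alpha((1-\eps)x)+o(1)}$. Letting $\eps\to0$ completes the proof.

\section{Lower tail for positive weights}\label{sec:positive}

Here we prove Theorem~\ref{thm:positive}. Throughout this section, $W>0$ and $A=Z/r$.

\subsection{A change of variables}

Let $f(t)=e^{1-t}$ for $t\ge1$ and $f(t)=0$ otherwise, and let $\xi=(\xi_1,\dots,\xi_n)$ have i.i.d.\ coordinates with density $f$, independent of $A$. Fix $K>1$. For $v\in[1,K]^n$, put
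\[
\Psi(A,v):=\prod_{i=1}^nf\big(v_i-(Av)_i\big)\le1 .
\]
If $\Psi(A,v)>0$, then
\begin{equation}\label{eq:contract}
Av\le v-\one\le(1-1/K)v,\qquad\text{so}\qquad\rho(A)\le1-1/K .
\end{equation}
If $\rho(A)<1$, then $(I-A)^{-1}\xi\ge\one$, and
\begin{equation}\label{eq:det}
\det(I-A)=\exp\Big(-\sum_{k\ge1}\frac{\tr A^k}{k}\Big)\in(0,1].
\end{equation}
The substitution $\xi=(I-A)v$ therefore gives
\begin{equation}\label{eq:kacrice}
\PP\big(\rho(A)<1,\ (I-A)^{-1}\xi\le K\one\,\big|\,A\big)=\det(I-A)\int_{[1,K]^n}\Psi(A,v)\,dv ,
\end{equation}
where both sides vanish if $\rho(A)\ge1$.

Let $q_v(t)=\EE f(t-(Av)_1)$. Since the rows of $A$ are i.i.d.,
\[
\Xi_n(K):=\EE\int_{[1,K]^n}\Psi(A,v)\,dv=\int_{[1,K]^n}\prod_{i=1}^nq_v(v_i)\,dv .
\]
The event that the first row vanishes shows that $q_v\ge e^{1-K-2d}$ on $[1,K]$. Let $I_K(r)$ be the infimum in \eqref{eq:rate} restricted to measures on $[1,K]$, so that $I_K(r)\downarrow I_W(r)$ as $K\to\infty$.

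\begin{lemma}\label{lem:laplace}
We have $\lim_{n\to\infty}\frac1n\log\Xi_n(K)=-I_K(r)>-\infty$.
\end{lemma}

\begin{proof}
For a probability measure $\mu$ on $[1,K]$, let $S_\mu=r^{-1}\sum_{k\le N}W_kV_k$ be the sum in the definition of $T_r\mu$. Then $T_r\mu$ has density $q_\mu(t)=\EE f(t-S_\mu)$, and $e^{1-K-d}\le q_\mu\le1$ on $[1,K]$. Let $\mu_v$ be the empirical measure of $v$. Coupling each $X_{1j}$ with a Poisson variable of mean $d/n$ gives $|q_v-q_{\mu_v}|\le d^2/n$. Hence, uniformly in $v$,
\[
\prod_iq_v(v_i)=\exp\big(n\Phi(\mu_v)+O(1)\big),\qquad\Phi(\mu):=\int\log q_\mu\,d\mu .
\]

The functional $\Phi$ is bounded. It is also weakly continuous at every absolutely continuous $\mu$. Indeed, if $\mu_j\to\mu$, then $S_{\mu_j}\to S_\mu$ in law, and $S_\mu$ has no atom in $(0,\infty)$. Thus $q_{\mu_j}(t_j)\to q_\mu(t)$ whenever $t_j\to t>1$, which implies $\Phi(\mu_j)\to\Phi(\mu)$.

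Now apply Sanov's theorem for the uniform law on $[1,K]$. Apply also the two halves of Varadhan's lemma \cite[Lemmas 4.3.4 and 4.3.6]{dz} to the lower and upper semicontinuous envelopes of $\Phi$. Both envelopes equal $\Phi$ wherever the rate function is finite. The limit is therefore
\[
\sup_\mu\Big\{\Phi(\mu)-\int\log\frac{d\mu}{dt}\,d\mu\Big\}=-\inf_\mu H(\mu\,|\,T_r\mu),
\]
where $\mu$ ranges over absolutely continuous laws on $[1,K]$. All other laws have $H(\mu\,|\,T_r\mu)=\infty$.
\end{proof}

\subsection{Lower bound for the lower tail}

For $v\in[1,K]^n$, let $\QQ_v$ be the law with density $\Psi(A,v)/\prod_iq_v(v_i)$ with respect to the law of $A$. We prove the lower bound in a form that can be reused in Section~\ref{sec:symmetric}.

\begin{lemma}\label{lem:lower}
Let $\mathcal A_n$ be sets of matrices with $\QQ_v(\mathcal A_n)\ge\frac12$ for all $v\in[1,K]^n$. Then
\[
\liminf_{n\to\infty}\frac1n\log\PP\big(A\in\mathcal A_n,\ \rho(A)<1\big)\ge-I_K(r).
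\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the event in Lemma~\ref{lem:structure}(1), for given $g$ and $\eps$. Suppose that $\mathcal S$ holds and that $\Psi(A,v)>0$ for some $v$. Every closed directed walk of length $k\le g$ visits a fixed set of at most $\eps n$ vertices, and $(A^k)_{ii}\le1$. So $\tr A^k\le k\eps n$ for $k\le g$. For $k>g$, \eqref{eq:contract} gives $\tr A^k\le n(1-1/K)^k$. By \eqref{eq:det}, $\det(I-A)\ge e^{-\gamma n}$ with $\gamma=g\eps+K(1-1/K)^g$. Now \eqref{eq:kacrice} yields
\[
\PP\big(A\in\mathcal A_n,\ \rho(A)<1\big)\ge e^{-\gamma n}\Big(\tfrac12\,\Xi_n(K)-K^n\,\PP(\mathcal S^c)\Big).
\]
The probability of $\mathcal S^c$ is superexponentially small. Apply Lemma~\ref{lem:laplace}, and let first $\eps\to0$ and then $g\to\infty$.
\end{proof}

Taking for $\mathcal A_n$ the set of all matrices and letting $K\to\infty$, we obtain
\[
\liminf_{n\to\infty}\frac1n\log\PP(\rho(Z)\le r)\ge-I_W(r).
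\]

\subsection{Upper bound for the lower tail}

Let $\mathcal G_K$ be the event that $\rho(A)<1$ and $(I-A)^{-1}\one\le K\one$. If $\mathcal G_K$ holds and $\max_i\xi_i\le L$, then $(I-A)^{-1}\xi\le KL\one$. So \eqref{eq:det} and \eqref{eq:kacrice} give
\[
(1-e^{1-L})^n\,\PP(\mathcal G_K)\le\Xi_n(KL).
\]
By Lemma~\ref{lem:laplace}, letting $L\to\infty$ shows that $\limsup\frac1n\log\PP(\mathcal G_K)\le-I_W(r)$ for every $K$.

By Proposition~\ref{prop:regular} and Lemma~\ref{lem:delete}, for any $M$ there is $K$ with
\[
\PP\big(\rho(Z)<(1+\eps)r\big)\le e^{h(7\eps)n}\,\PP(\mathcal G_K)+3e^{-Mn}.
\]
Taking $M>I_W(r)$, we conclude that
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1n\log\PP\big(\rho(Z)<(1+\eps)r\big)\le h(7\eps)-I_W(r).
\end{equation}
Letting $\eps\to0$ proves the limit in Theorem~\ref{thm:positive}. It follows that $I_W$ is nonincreasing, and that $I_W\le d$ because $\PP(Z=0)=e^{-dn+O(1)}$. For $r\le r'<(1+\eps)r$, \eqref{eq:upper} gives $0\le I_W(r)-I_W(r')\le h(7\eps)$. Hence $I_W$ is continuous.

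\subsection{Positivity of the rate function}

Now assume that $d>1$ and $\EE W<\infty$.

\emph{Case 1: $r\ge R_W$.} By continuity we may assume that $r>R_W$. Choose $\theta\in(0,1]$ with $m:=d\,\EE(W/r)^\theta<1$. Let $S_i$ be the total $A$-weight of the self-avoiding directed paths of length $k$ from $i$. Since $t\mapsto t^\theta$ is subadditive, $\EE S_i^\theta\le m^k$, so $\PP(S_i>\frac12)\le2m^k$. Given $\eps$, choose $k$ with $2m^k\le\eps/4$. With probability at least $\frac12$, deleting $2\eps n$ rows disposes of all $i$ with $S_i>\frac12$ and of all cycles of length at most $k$. The resulting matrix satisfies $\|(A^U)^k\|_\infty\le\frac12$. By Lemma~\ref{lem:delete}, $I_W(r)\le h(2\eps)$, so $I_W(r)=0$.

\emph{Case 2: $r<R_W$.} We show that $T_r$ has no approximate fixed point, using an embedded branching process as in \cite{big}. The convex function $\Lambda(\theta)=\log(d\,\EE(W/r)^\theta)$ is continuous and positive on $[0,1]$. Let $c>0$ be its minimum there. Separating its epigraph from $[0,1]\times(-\infty,c)$, we find $a,b\in\mathbb R$ such that
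\[
\Lambda(\theta)\ge b+a\theta\quad\text{for all }\theta\ge0,\qquad b\ge c,\qquad a+b\ge c .
\]
By Cram\'er's theorem \cite[Corollary 2.2.19]{dz}, there is an integer $\ell$ with
\[
m:=d^\ell\,\PP\Big(\prod_{k\le\ell}\frac{W_k}r\ge e^{a\ell}\Big)\ge e^{(b-c/2)\ell}.
\]
Thus $m>1$ and $me^{a\ell}>1$.

Consider a Poisson$(d)$ Galton--Watson tree whose edge weights are independent copies of $W/r$. Starting from the root, repeatedly keep those descendants $\ell$ generations below that are reached by a path of weight at least $e^{a\ell}$. This defines a branching process $(N_j)$ with offspring mean $m$ and finite variance. So $N_j/m^j$ has a positive limit with some probability $s>0$, and we can fix $j$ with
\[
\PP\big(e^{aj\ell}\,\mathrm{Binom}(N_j,s/2)>1\big)\ge\frac{3s}4 .
\]
Given any $\mu$, choose $t$ with $\mu[t,\infty)\ge s/2\ge\mu(t,\infty)$. The law $T_r^{j\ell}\mu$ stochastically dominates that of $\sum_uw(u)V_u$. Here $u$ ranges over generation $j\ell$, $w(u)$ is the weight of the path to $u$, and the $V_u$ are i.i.d.\ with law $\mu$. Hence $T_r^{j\ell}\mu(t,\infty)\ge3s/4$, and the total variation distance between $\mu$ and $T_r^{j\ell}\mu$ is at least $s/4$.

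The map $T_r$ is $d$-Lipschitz in total variation. So the distance between $\mu$ and $T_r\mu$ is at least $s/(4\sum_{i<j\ell}d^i)$, uniformly in $\mu$. Pinsker's inequality gives $I_W(r)>0$, which completes the proof of Theorem~\ref{thm:positive}.

\section{Lower tail for symmetric weights}\label{sec:symmetric}

Here we prove Theorem~\ref{thm:symmetric}. Throughout this section, $A=Z\odot Z/r^2$. The results of Section~\ref{sec:positive} apply to $A$, with $W^2$ and $r^2$ in place of $W$ and $r$. Given $X$ and $A$, the signs of the nonzero entries of $Z$ are independent and uniform.

\subsection{Lower bound for the lower tail}\label{sec:symlower}

Let $\mathcal C_k$ be the collection of edge sets that are vertex-disjoint unions of directed cycles with $k$ edges in total, and put $a_k(A)=\sum_{F\in\mathcal C_k}\prod_{e\in F}A_e$. In the expansion
\[
\det(I-uZ/r)=1+\sum_{k\ge1}c_ku^k ,
\]
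the coefficient $c_k$ is a signed sum of the products $\prod_{e\in F}(Z_e/r)$ over $F\in\mathcal C_k$. Averaging over the signs gives $\EE[c_k^2\,|\,A]=a_k(A)$. Define
\[
\mathcal A':=\Big\{A:\sum_{k\ge1}a_k(A)^{1/2}\le\frac13\Big\}.
\]
Given $A\in\mathcal A'$, we have $\sum_k|c_k|<1$ with probability at least $\frac23$. In that case the determinant has no zero in $|u|\le1$, so $\rho(Z)<r$. Thus
\begin{equation}\label{eq:signs}
\PP(\rho(Z)\le r)\ge\tfrac23\,\PP(A\in\mathcal A').
\end{equation}

Fix $K>1$ and $v\in[1,K]^n$. Under $\QQ_v$ the rows of $A$ are independent. Let $\bar A$ be the mean of $A$ under $\QQ_v$. By \eqref{eq:contract}, $\bar Av\le(1-1/K)v$, and $A_{ij}\le K$ almost surely. The lower bound on $q_v$ gives $\QQ_v(A_{ij}>0)\le C/n$. Here and below, constants depend only on $K$ and $d$. It follows that $\bar A_{ij}\le CK/n$, and
\[
\tr\bar A^k\le\frac{CK}n\sum_i(\bar A^{k-1}\one)_i\le CK^2(1-1/K)^{k-1}.
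\]
Each $F\in\mathcal C_k$ uses every row at most once. With $y=1+1/K$, we get
\[
\EE_{\QQ_v}\sum_{k\ge1}a_k(A)y^k=\sum_{k\ge1}a_k(\bar A)y^k\le\exp\Big(\sum_{k\ge1}\frac{y^k\tr\bar A^k}{k}\Big)\le C' .
\]
So Lemma~\ref{lem:lower} applies to $\mathcal A_n=\{A:\sum_ka_k(A)y^k\le2C'\}$.

Choose $g$ with $\sum_{k>g}(2C'y^{-k})^{1/2}\le\frac13$. Outside a superexponentially unlikely event, deleting a set $U$ of at most $\eps n$ rows removes all cycles of length at most $g$. Then $a_k(A^U)=0$ for $k\le g$, while $a_k(A^U)\le a_k(A)$ for all $k$. Hence $A\in\mathcal A_n$ implies $A^U\in\mathcal A'$. By Lemma~\ref{lem:delete},
\[
\liminf_{n\to\infty}\frac1n\log\PP(A\in\mathcal A')\ge-I_K(r^2)-h(\eps).
\]
Let $\eps\to0$ and $K\to\infty$, and use \eqref{eq:signs}. This proves Theorem~\ref{thm:symmetric}(1).

\subsection{Upper bound for the lower tail}\label{sec:symupper}

Let $r<R_*$, and choose $\sigma>1$ with $\sigma r^2<R_{W^2}$. By Theorem~\ref{thm:positive}, $\PP(\rho(A)\le\sigma)$ is exponentially small. By Lemma~\ref{lem:delete}, there is $\delta>0$ such that the event
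\[
\mathcal R:=\big\{\rho(A^U)>\sigma\text{ for all }|U|\le2\delta n\big\}
\]
also fails with exponentially small probability.

We fix the remaining constants in the following order. Let $b=\delta\eta^2$, with $\eta$ as in Lemma~\ref{lem:growth}. Let $C_0$ and $c(\cdot)$ be as in Lemma~\ref{lem:concentration}, and choose $\gamma>0$ with $\gamma':=(1+2d)\gamma<c(b/8)$. Take $g\ge2$ from Proposition~\ref{prop:sign} for this $\gamma$. Finally, choose $0<\eps\le\delta$ with $C_0\eps\le b/8$.

Call $X$ \emph{good} if it has at most $2dn$ edges, if some set of at most $\eps n$ edges meets all its cycles of length at most $g$, and if $\PP(\mathcal R\,|\,X)\ge\frac12$. By the Chernoff bound, Lemma~\ref{lem:structure}(1) and Markov's inequality, $X$ is good except with exponentially small probability. We condition on a good $X$. Let $G$ be the digraph obtained by removing the edges just mentioned, and let $Z_G$ and $A_G$ be the restrictions of $Z$ and $A$ to $G$. For $|z|=r$, put
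\[
L_G(z)=\log|\det(I-Z_G/z)|,\qquad L(z)=\log|\det(I-Z/z)| .
\]
Both determinants are affine in each weight and have constant term $1$.

\emph{Step 1: the determinant on $G$.} On $\mathcal R$, we have $\rho(A_G^U)\ge\sigma$ whenever $|U|\le\delta n$. So Lemma~\ref{lem:growth} gives $\per(I+A_G)\ge e^{bn}$.

Let $M=I-Z_G/z$. It has at most $(1+2d)n$ nonzero entries. Its bipartite graph has no cycle of length at most $g$, because contracting the edges of the diagonal entries would turn such a cycle into a closed trail of $G$ of length at most $g$. By Proposition~\ref{prop:sign}, $|\det M|^2\le e^{\gamma'n}\per(I+A_G)$ for every choice of signs.

On the other hand, the mean of $|\det M|^2$ over the signs equals $\per(I+A_G)$, since distinct permutations use distinct sets of off-diagonal entries. So $|\det M|^2\ge\frac12\per(I+A_G)$ for a proportion at least $\frac12e^{-\gamma'n}$ of the signs. The event $\mathcal R$ does not depend on the signs, and therefore
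\[
\PP\Big(L_G(z)\ge\frac{bn-\log2}2\,\Big|\,X\Big)\ge\frac14e^{-\gamma'n}>2e^{-c(b/8)n}.
\]
By Lemma~\ref{lem:concentration}(2), this forces $\EE[L_G(z)\,|\,X]\ge bn/3$.

\emph{Step 2: the determinant on $X$.} Restoring the removed edges one at a time, Lemma~\ref{lem:concentration}(1) gives
\[
\EE[L(z)\,|\,X]\ge\frac{bn}3-C_0\eps n\ge\frac{bn}5\qquad\text{for all }|z|=r .
\]
By Jensen's formula, the average of $L(z)$ over this circle is $\sum_i\log^+(|\lambda_i(Z)|/r)$. Apply Lemma~\ref{lem:concentration}(2) to this average and remove the conditioning. Except with exponentially small probability,
\begin{equation}\label{eq:jensen}
\sum_i\log^+\frac{|\lambda_i(Z)|}r\ge\frac{bn}{10}.
\end{equation}

\emph{Step 3: counting eigenvalues.} The product of any $m$ eigenvalues is an eigenvalue of the $m$th exterior power of $Z$. Its modulus is thus at most $\Pi_m:=\sum_F\prod_{e\in F}|Z_e|$, where $F$ ranges over all sets of $m$ entries. For small $c>0$,
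\[
\EE\sum_{m\le cn}r^{-m}\Pi_m\le\sum_{m\le cn}\frac{(dn\,\EE|W|/r)^m}{m!}\le e^{bn/20}.
\]
If \eqref{eq:jensen} holds and at most $cn$ eigenvalues have modulus greater than $r$, then $\sum_{m\le cn}r^{-m}\Pi_m\ge e^{bn/10}$. By Markov's inequality, this has probability at most $e^{-bn/20}$. After decreasing $c$, we obtain Theorem~\ref{thm:symmetric}(2). The last assertion of the theorem follows from (1), (2) and Theorem~\ref{thm:positive}.

\section{Appendix}\label{sec:appendix}

\subsection{Permanents and non-backtracking determinants}

We used the following two known results.

\begin{lemma}[Gurvits \cite{gur}]\label{lem:gurvits}
Let $a$ be a nonnegative square matrix, and let $P$ be a doubly stochastic matrix supported on the support of $a$. Then $\log\per a\ge\mathcal B(a,P)$, with the convention that $0\log0=0$.
\end{lemma}

\begin{lemma}[Watanabe--Fukumizu \cite{wf}]\label{lem:ihara}
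Give the oriented edges $(x,y)$ of a finite simple graph complex weights $u_{xy}$ with $u_{xy}u_{yx}\ne1$. Let $B$ be the matrix indexed by oriented edges with $B_{(x,y),(y,z)}=u_{yz}$ for $z\ne x$, and with all other entries zero. Then
\[
\det(I-B)=\det(I+D-C)\prod_{\{x,y\}}(1-u_{xy}u_{yx}).
\]
Here $D$ and $C$ are indexed by the vertices, $D$ is diagonal, $C$ is supported on the edges, and
\[
D_{xx}=\sum_{y\sim x}\frac{u_{xy}u_{yx}}{1-u_{xy}u_{yx}},\qquad C_{xy}=\frac{u_{xy}}{1-u_{xy}u_{yx}} .
\]
\end{lemma}

\subsection{Concentration of log-determinants}

The next estimate is a standard martingale bound; compare \cite{hs}.

\begin{lemma}\label{lem:concentration}
Suppose that $\EE W^2<\infty$ and that \eqref{eq:holder} holds. Let $P$ be a complex polynomial in $N\le2dn$ variables that is affine in each of them and has $P(0)=1$. Put $L=\log|P(W_1,\dots,W_N)|$, where the $W_i$ are independent copies of $W$. Then $L$ is integrable, and the following hold with constants that depend only on $d$ and the law of $W$.
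\begin{enumerate}
\item Replacing one variable by zero increases $\EE L$ by at most $C_0$.
\item For any $\gamma>0$ there is $c(\gamma)>0$ with $\PP(|L-\EE L|\ge\gamma n)\le2e^{-c(\gamma)n}$. The same bound holds for an average of such variables $L$ over a compact family of polynomials.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a,b\in\mathbb C$ with $\max(|a|,|b|)=1$, and let $0<t<\frac14$. If $|b|\ge\sqrt t$, then \eqref{eq:holder} gives $\PP(|a+bW|\le t)\le Ct^{\tau/2}$. If $|b|<\sqrt t$, then $|a|=1$, and this event forces $|W|\ge1/(2\sqrt t)$, which has probability at most $4t\,\EE W^2$. Also $|a+bW|\le1+|W|$. By homogeneity, there are $c_1,C_1>0$ such that
\begin{equation}\label{eq:affine}
\EE\exp\Big(c_1\big|\log|a+bW|-\log\max(|a|,|b|)\big|\Big)\le C_1\qquad\text{for all }(a,b)\ne(0,0).
\end{equation}
In particular, $\EE\log|a+bW|\ge\log|a|-C_0$ for a constant $C_0$, which proves (1). Iterating gives $\EE L\ge-C_0N$. The positive part of $L$ is integrable, and hence so is $L$.

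Let $\EE_i$ denote expectation over $W_i$ alone. By \eqref{eq:affine}, $\EE_i\exp(c_1|L-\EE_iL|)\le C_1^2$ almost surely. By Jensen's inequality, this bound passes to averages over polynomials and to the differences of the Doob martingale of $L$. Bernstein's inequality for martingales now gives (2).
\end{proof}

\end{document}
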